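\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathbf H}
\newcommand{\MI}{\mathbf I}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sR}{\mathsf R}
\newcommand{\sS}{\mathsf S}
\newcommand{\sU}{\mathsf U}
\newcommand{\sX}{\mathsf X}
\newcommand{\Dh}{\widehat D}
\DeclareMathOperator{\RS}{RS}
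\title{The Gap to the Cut-Set Bound for Reed--Solomon Codes:\\
Every Evaluation Set over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor depending only on the number $d$ of
helpers, how far the optimal repair bandwidth of a given
Reed--Solomon code lies above the cut-set bound.
Let $3\le k<d$, put $s=d-k+1$, and move three helper points to
$0,\infty,1$. Let $D$ be least such that the erased point is a root
of a nonzero polynomial of degree less than $s$ whose coefficients
are integer polynomials in the other helper points, with degrees
at most $D$ and coefficients of absolute value at most $2^D$.
For every finite field and every evaluation set, optimal one-round
repair, linear or not, acting jointly on many codewords, exceeds
the cut-set bound by a factor $1+\Theta_d(1/D)$.
An analogous formula holds for all scalar linear MDS codes.
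For random evaluation points, the relative gap is
$\Theta_d(\ell^{-1/(d-3)})$ over $\F_{2^\ell}$ and
$\Theta_d((\log p)^{-1/(d-2)})$ over $\F_p$ with high probability,
already for a single codeword.
The converse rests on an entropy inequality for polynomial dilates.
That inequality also shows that, at fixed redundancy, repairing every
coordinate of a scalar linear MDS code from all the others within a
factor $1+\varepsilon$ of the cut-set bound requires symbols of
$2^{\Omega(\min\{k,1/\varepsilon\})}$ bits, in every characteristic
and for nonlinear schemes as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Repair of a Given Reed--Solomon Code}

A storage system based on an $[n,k]$ maximum distance separable
(MDS) code over a finite field $F$ keeps one symbol of each codeword
on each of $n$ nodes. When a node is lost, each of $d$ helper nodes
sends a function of its contents to a replacement.
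Dimakis et al.~\cite{DGW} showed that the total download per
codeword is at least
\begin{equation}\label{eq:intro-cutset}
 \frac{d}{s}\log|F|\quad\text{bits},\qquad s=d-k+1.
\end{equation}
This is the cut-set bound. It takes no account of which code is used.

For a Reed--Solomon (RS) code, the achievable bandwidth depends
strongly on the evaluation points. We fix the code, the failed
coordinate $c$, and the helper set $H$, and ask how close repair can
come to \eqref{eq:intro-cutset}. The helper functions may be
nonlinear. Since a node holds symbols of many codewords, called
stripes, the functions may also act on several stripes together.
Write $1+\gamma$ for the infimum of the ratio between the bandwidth
and the cut-set bound, and call $\gamma$ the \emph{gap} of the repair
instance $(c,H)$. Write $\gamma_1$ for the gap when each stripe is
repaired separately.

\subsection{Previous Results and the Gap Problem}

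Guruswami and Wootters~\cite{GW} described linear repair in terms of
dual codewords and asked how much nonlinear repair can gain.
Much subsequent work designs evaluation sets with a small gap.
Tamo, Ye, and Barg~\cite{TYB} obtained gap zero over fields of very
large extension degree. The constructions
in~\cite{YB,LWJ,GJ,CV} accept a positive gap in return for a smaller
degree. Con and Tamo~\cite{CT} introduced nonlinear schemes over
prime fields and proved that almost all RS codes of dimension two
come within an additive constant of \eqref{eq:intro-cutset}.

The case of equality is now well understood.
Li~\cite{Li} and Fang, Qiu, Xia, and Fu~\cite{FQXF} proved that, for
$k\ge3$, linear repair of one stripe at the cut-set bound forces the
target to have degree at least $s$ over the field generated by the
cross ratios of the helpers. Both papers use this condition to find
minimum extension degrees. Li also proved that a nonlinear scheme
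at equality is linear over the prime field after its messages are
relabeled. For $[4,2]$ codes, Sun~\cite{Sun} showed that arbitrary
schemes on many stripes reach the cut-set bound exactly when the
cross ratio lies outside the prime field, and determined the
bandwidth region in characteristics $2$, $3$, and $5$.

The cross-ratio condition is very restrictive. For $k\ge3$ it fails
for every code over a prime field, and for almost every code over a
large field, since one helper cross ratio usually generates $F$.
The arguments of~\cite{Li,FQXF} then show that $\gamma_1>0$, but they
do not estimate its size. We give a quantitative form of the
condition that determines the order of $\gamma$ for every code.

\subsection{Related Work on Alignment and Sums of Dilates}

Our repair schemes use the monomial construction of Cadambe and
Jafar~\cite{CJ}. It was applied to MDS array codes in~\cite{CJMRS},
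and its version with bounded integer coefficients is real
interference alignment~\cite{MGMK}. On the converse side, Li and
\"Ozg\"ur~\cite{LO} bounded linear alignment schemes by studying
subspaces that are nearly invariant under several commuting maps.
Our Lemma~\ref{lem:alignment} is an entropy analogue of their first
step and of the fiber counting in~\cite{CT,Li}.

The complexity measure used below is, up to conventions, the
rational complexity of Tao~\cite{TaoSD} when $s=2$.
He showed that it governs the distance of sum-difference exponents
from $2$, with matching bounds for three slopes and polynomially
related bounds for more. We need an estimate that is linear in the
complexity for any number of variables. For integer dilates such an
estimate is due to Bukh~\cite{Bukh}. To obtain it for polynomial
dilates, we combine Petridis's proof of Pl\"unnecke's
inequality~\cite{Petridis} with the fibring inequality and penalized
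minimization of Gowers, Green, Manners, and Tao~\cite{GGMT}.

\subsection{Our Results}

Let $3\le k<d<n$, and let $p$ be the characteristic of $F$.
Apply the projective transformation that sends three chosen helpers
to $0,\infty,1$. Let $\theta\in F^{d-3}$ list the images of the other
helpers, and let $\xi$ be the image of $c$. These are the cross ratios
used in~\cite{Li,FQXF}. An integer polynomial has \emph{size at most
$t$} if its degree in each variable is at most $t$ and its
coefficients have absolute value at most $2^t$.
Define $D$ as the least $t\ge1$ for which there are integer
polynomials $P_0,\ldots,P_{s-1}$ of size at most $t$ with
\begin{equation}\label{eq:D}
 \sum_{j=0}^{s-1}P_j(\theta)\xi^j=0,
 \qquad (P_0(\theta),\ldots,P_{s-1}(\theta))\ne0.
\end{equation}
If there is no such $t$, put $D=\infty$ and $1/D=0$.
For a subfield $K\subseteq F$, define $D^K$ in the same way using
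polynomials over $K$ of degree at most $t$ in each variable, and let
$\gamma^K$ be the gap for $K$-linear schemes.
Table~\ref{tab:comparison} places our results beside the earlier ones.

\begin{table}[ht]
\centering
\small
\caption{Results on the gap for one-round repair of one erasure.
Implied constants may depend on the code parameters but not on the
field or the evaluation points.}
\label{tab:comparison}
\begin{tabular}{p{0.17\linewidth}p{0.35\linewidth}p{0.38\linewidth}}
\toprule
Result & Codes & Conclusion\\
\midrule
\cite{Li,FQXF} & All RS codes, $k\ge3$ &
Necessary conditions for equality on one stripe\\[3pt]
\cite{Sun} & All $[4,2]$ linear MDS codes &
Criterion for $\gamma=0$; exact values for $p\le5$\\[3pt]
\cite{CT} & Almost all RS codes over $\F_p$, $k=2$ &
$\gamma_1=O(1/\log p)$\\[3pt]
Theorem~\ref{thm:rs} & All RS codes, $k\ge3$ &
$\gamma=\Theta(1/D)$ and $\gamma^K=\Theta(1/D^K)$\\[3pt]
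Theorem~\ref{thm:random} & Almost all RS codes, $k\ge3$ &
Order of $\gamma$ and $\gamma_1$ over every large field\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{The gap of every code.}
There is a constant $C$, depending only on $d$, such that for every
finite field, every evaluation set, and every repair instance,
\begin{equation}\label{eq:intro-main}
 \frac1{CD}\le\gamma\le\frac CD,\qquad
 \frac1{CD^K}\le\gamma^K\le\frac C{D^K}.
\end{equation}
The cross-ratio condition over $\F_p$ is the case $D=\infty$.
Theorem~\ref{thm:mds} gives the corresponding statement for every
scalar linear MDS code with $k\ge2$, with $C=23d^7$.
For repair of single stripes, with $k,d$ fixed and $|F|\to\infty$,
we have $\gamma_1\to0$ if and only if $D\to\infty$.

\item \emph{The advantage of nonlinear repair.}
For every scalar linear MDS code with $k\ge2$,
\[
 \gamma\le\gamma^{\F_p}\le C(\log p)\,\gamma.
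\]
In fixed characteristic, linear schemes on many stripes therefore
have the optimal gap up to a constant factor. This is a counterpart,
away from equality, of Li's linearization theorem.

\item \emph{Random evaluation points.}
For $k\ge3$ and a random RS code over a large field $\F_{p^m}$, with
high probability both $\gamma$ and $\gamma_1$ are of order
\begin{equation}\label{eq:intro-random}
 \min\bigl\{m^{-1/(d-3)},\ (m\log p)^{-1/(d-2)}\bigr\}.
\end{equation}
This holds for all repair instances simultaneously when
$n^{8(d+1)}\le p^m$. Thus almost all RS codes with fixed $n$ and
$k\ge3$ are asymptotically optimal, as Con and Tamo proved for $k=2$
over prime fields. In contrast with $k=2$, their additive excess over
$\F_p$ is unbounded, of order $(\log p)^{1-1/(d-2)}$.

\item \emph{Field size.}
If a scalar linear MDS code with $k\ge2$ and $s=n-k\ge2$ has gap at
most $\varepsilon$ at every coordinate for $d=n-1$, then
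\[
 \log\log|F|\ge\frac1{1200s^3(\varepsilon+1/k)}-\frac12.
\]
\end{enumerate}

The constant in \eqref{eq:intro-main} grows with $d$. The formula is
therefore informative when $D$ is large compared with $d$, which is
the regime of near-optimal repair.

For the upper bound, each helper describes its symbol up to a set
built from polynomials of small size in the cross ratios.
Decoding succeeds when \eqref{eq:D} has no small solution.
For the converse, the uncertainty left by a helper's message must be
almost invariant under the helper cross ratios. The main technical
result shows that a polynomial of size $t$ magnifies the failure of
invariance by only $O_d(t)$, although it may have about $t^{d-3}$
terms. A solution of \eqref{eq:D} then makes the messages too
redundant to determine the target.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model and a normal form for repair
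instances. Section~\ref{sec:construction} constructs the schemes.
Section~\ref{sec:dilates} proves the entropy inequality, and
Section~\ref{sec:lower} uses it to complete the formula for the gap.
Section~\ref{sec:random} treats random evaluation points, and
Section~\ref{sec:field} proves the bound on the field size.
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

This section defines the gap, writes a repair instance as a system of
$s$ parity checks, and relates that system to cross ratios.
It ends with the entropy inequalities needed for the converse.

\subsection{Notation and the Repair Model}

Throughout, $2\le k<d<n$ and $s=d-k+1\ge2$. The field $F$ is finite
of characteristic $p$, and $K$ is a subfield. Logarithms have base
two. The letter $C$ denotes a positive constant that depends only on
$d$ and may change between occurrences. Entropy and mutual
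information are written $\Ent$ and $\MI$.

Let $\mathcal C\subseteq F^n$ be an $F$-linear MDS code of dimension
$k$. A repair instance $(c,H)$ consists of a coordinate $c$ and a set
$H$ of $d$ other coordinates. For $\nu\ge1$ stripes, put
\[
 G=F^\nu,\qquad L=\log|G|,
\]
and regard $\nu$ codewords as one word $(f_x)$ with entries in $G$.
A scheme is a family of maps $\mu_x:G\to\mathcal Y_x$, $x\in H$.
It is \emph{exact} if the messages $\mu_x(f_x)$ always determine
$f_c$, and \emph{$K$-linear} if every $\mu_x$ is $K$-linear.
Its excess is
\begin{equation}\label{eq:excess}
 \varepsilon(\mu)=\frac{s}{dL}\sum_{x\in H}\log|\mathcal Y_x|-1.
\end{equation}
Let $\gamma_\nu$ be the least excess of an exact scheme on $\nu$
stripes, and put $\gamma=\inf_\nu\gamma_\nu$.
Define $\gamma_\nu^K$ and $\gamma^K$ using $K$-linear schemes.
The cut-set bound and the download of $k$ whole symbols give
\begin{equation}\label{eq:trivial}
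 0\le\gamma_\nu\le\gamma_\nu^K<s.
\end{equation}

\subsection{A Normal Form and Its Relations}

Partition $H=Y\cup I$ with $|Y|=s$ and $|I|=k-1$, and choose
$y_0\in Y$ and $z\in I$. Since $I\cup\{c\}$ is an information set,
the code satisfies checks
\begin{equation}\label{eq:normal}
 \rho_yf_c=f_y+\sum_{x\in I}g_{xy}f_x\qquad(y\in Y).
\end{equation}
All coefficients are nonzero by the MDS property.
Rescaling coordinates changes none of the gaps. After rescaling first
the coordinates in $Y$ and then those in $I$, we may assume that
\begin{equation}\label{eq:normalization}
 g_{zy}=1\quad(y\in Y),\qquad g_{xy_0}=1\quad(x\in I).
\end{equation}
A \emph{relation} is a nonzero vector $w\in F^Y$ with
$\sum_yw_y\rho_y=0$.

For a tuple $\alpha\in F^N$ and an integer $t\ge1$, let $V_t(\alpha)$
be the set of values at $\alpha$ of integer polynomials of size at
most $t$. Let $V_t^K(\alpha)$ be the set of values of polynomials
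over $K$ of degree at most $t$ in each variable; this is a
$K$-subspace of $F$. Regard $g=(g_{xy})$ as a tuple of length
$s(k-1)$, and define
\begin{equation}\label{eq:Dhat}
 \Dh=\min\{t\ge1:\text{some relation has all entries in }V_t(g)\},
\end{equation}
with $\min\varnothing=\infty$. Define $\Dh^K$ using $V_t^K(g)$.
Write $\|P\|_1$ for the sum of the absolute values of the
coefficients of $P$. A polynomial of size at most $t$ in $N$
variables satisfies
\begin{equation}\label{eq:l1}
 \|P\|_1\le2^t(t+1)^N\le2^{(N+1)t}.
\end{equation}

\begin{lemma}\label{lem:boxes}
Let $\alpha\in F^N$ with $N\ge s-1$, and let $V_t$ denote either
$V_t(\alpha)$ or $V_t^K(\alpha)$.
\begin{enumerate}
\item[(a)] $\log|V_{2t}|\le2^{N+1}\log|V_t|$.
\item[(b)] If $\rho=(\rho_y)$ lies in the $F$-span of fewer than $s$
vectors with entries in $V_t$, then some relation has all entries in
$V_{2(N+1)st}$.
\end{enumerate}
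\end{lemma}

\begin{proof}
Every exponent in $[0,2t]$ is $te+e'$ with $e\in\{0,1\}$ and
$0\le e'\le t$. Every integer of absolute value at most $2^{2t}$ is
$b+2^tb'$ with $|b|,|b'|\le2^t$. Hence $V_{2t}$ lies in a sum of
$2^{N+1}$ dilates of $V_t$, which proves (a).

For (b), take the spanning vectors to be independent, say $j<s$ of
them. Choose $j$ columns with a nonzero minor and one further column.
Append $\rho$ as a last row. The resulting determinant of order $j+1$
vanishes, and expansion along the last row gives a relation whose
nonzero entries are signed minors of order $j$.
Each minor is the value of a polynomial of degree at most $st$ in
each variable. In the integer case, \eqref{eq:l1} bounds its
coefficients by $j!\,2^{(N+1)tj}\le2^{2(N+1)st}$.
\end{proof}

\subsection{Cross Ratios}

Let $k\ge3$ and
$\mathcal C=\RS_k(A)=\{(f(x))_{x\in A}:f\in F[X],\ \deg f<k\}$.
Denote the three reference helpers by $y_0,z,x_1$, and choose the
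partition so that $y_0\in Y$ and $z,x_1\in I$. Put
\[
 \hat x=\frac{(x_1-z)(x-y_0)}{(x_1-y_0)(x-z)}\qquad(x\ne z).
\]
This map sends $y_0,z,x_1$ to $0,\infty,1$. Thus
$\theta=(\hat x:x\in H\setminus\{y_0,z,x_1\})$ and $\xi=\hat c$.

\begin{lemma}\label{lem:cross}
The normal form of an RS repair instance can be taken to be
\begin{equation}\label{eq:rs-normal}
 g_{xy}=\frac{\hat x}{\hat x-\hat y}\quad(x\in I\setminus\{z\}),
 \qquad \rho_y=\frac{\xi}{\xi-\hat y}.
\end{equation}
If some relation has all entries in $V_t(\theta)$, then $D\le Ct$.
Moreover, $D/C\le\Dh\le CD$.
Both assertions also hold for $V_t^K$, $D^K$, and $\Dh^K$.
\end{lemma}

\begin{proof}
The dual of $\RS_k(H\cup\{c\})$ consists, up to nonzero column
multipliers, of the evaluations of polynomials of degree less than
$s$. The polynomials $\prod_{y'\in Y\setminus\{y\}}(X-y')$ give, after
rescaling coordinates, the checks
$f_y+\sum_{x\in I\cup\{c\}}f_x/(x-y)=0$.
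Imposing \eqref{eq:normalization} changes the coefficient of $f_x$,
for $x\ne z$, to
\[
 \frac{(z-y)(x-y_0)}{(x-y)(z-y_0)}=\frac{\hat x}{\hat x-\hat y}.
\]
We rescale $f_c$ in the same way and change its sign.
This proves \eqref{eq:rs-normal}.

Associate with $w\in F^Y$ the polynomial
\[
 b(X)=\sum_{y\in Y}w_y\prod_{y'\in Y\setminus\{y\}}(X-\hat y'),
 \qquad\text{so that}\qquad
 w_y=\frac{b(\hat y)}{\prod_{y'\ne y}(\hat y-\hat y')}.
\]
This is a bijection onto the polynomials of degree less than $s$,
and $w$ is a relation exactly when $b\ne0$ and $b(\xi)=0$.
Multiplication by a fixed integer polynomial, or addition of a
bounded number of polynomials, increases size by at most a constant.
After clearing the fixed denominators, we can therefore pass in
either direction between relations with entries in $V_t(\theta)$ and
solutions of \eqref{eq:D}, changing $t$ by at most a constant factor.

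It remains to compare $\theta$ with $g$. Equation~\eqref{eq:rs-normal}
expresses $g$ by fixed rational functions of $\theta$. Conversely,
for a fixed $y_1\in Y\setminus\{y_0\}$,
\[
 \hat y=\frac{g_{x_1y}-1}{g_{x_1y}}\quad(y\in Y),\qquad
 \hat x=\frac{\hat y_1\,g_{xy_1}}{g_{xy_1}-1}
 \quad(x\in I\setminus\{z\}).
\]
All denominators are nonzero. Substitute fixed rational functions
with common denominator $Q$ into polynomials of size at most $t$ in
$N$ variables, and multiply the results by $Q^{Nt}$.
By \eqref{eq:l1} and submultiplicativity of $\|\cdot\|_1$, the
resulting polynomials have size at most $Ct$.
A nonzero multiple of a relation is a relation, so the claim follows.
Over $K$, only the degree estimates are needed.
\end{proof}

\subsection{Entropy of Sums}

A \emph{source} is a pair $\sX=(X,Z)$ of finitely supported random
variables with $X\in G$. We call $Z$ its side information and put
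$h(\sX)=\Ent(X\mid Z)$. For $\lambda\in F^\times$, put
$\lambda\sX=(\lambda X,Z)$. The sum of two sources is
\[
 (X,Z)+(X',Z')=(X+X',(Z,Z')),
\]
formed from \emph{independent} copies, even if the same symbol appears
twice. A \emph{refinement} of $(X,Z)$ is a source $(X,(Z,Z'))$, where
$Z'$ is any further finitely supported variable.
A source is \emph{$K$-linear} if, for each value of $Z$, the variable
$X$ is uniform on a coset of one fixed $K$-subspace.

We use three standard inequalities:
\begin{align}
 h(\sA)&\le h(\sA+\sB),\label{eq:mono}\\
 h(\sA+\sB+\sC)+h(\sB)&\le h(\sA+\sB)+h(\sB+\sC),\label{eq:KV}\\
 h(\sA-\sC)+h(\sB)&\le h(\sA+\sB)+h(\sB+\sC).\label{eq:ruzsa}
\end{align}
For independent variables without side information,
\eqref{eq:KV} is the Kaimanovich--Vershik inequality~\cite{KV} and
\eqref{eq:ruzsa} is the entropy form of Ruzsa's triangle
inequality~\cite{TaoEntropy}. Averaging over the side information
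gives the forms above. Define
\[
 \Delta(\sA,\sB)=h(\sA+\sB)-\tfrac12h(\sA)-\tfrac12h(\sB),\qquad
 \partial_\lambda\sA=\Delta(\sA,\lambda\sA)=h(\sA+\lambda\sA)-h(\sA).
\]
By \eqref{eq:mono} and \eqref{eq:KV}, $\Delta$ is nonnegative and
satisfies the triangle inequality. It is unchanged when both
arguments are dilated by the same scalar. Since $F$ is commutative,
$\partial_\lambda(a\sA)=\partial_\lambda\sA$ for $a\in F^\times$.
Taking $\sC=\sA$ in \eqref{eq:KV} and \eqref{eq:ruzsa} gives
\begin{equation}\label{eq:pm}
 \partial_{\pm1}\sA\le2\Delta(\sA,\sB)\quad\text{for every source }\sB.
\end{equation}

For independent sources $\sA=(A,Z)$ and $\sB=(B,Z')$, let
$\sA\wedge\sB=(A,(Z,Z',A+B))$. This is a refinement of $\sA$.
The next lemma is a case of the fibring inequality of~\cite{GGMT}.

\begin{lemma}\label{lem:fibring}
For all sources $\sA,\sB$ and all $\lambda\in F^\times$,
\begin{align*}
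 h(\sA+\sB)+h(\sA\wedge\sB)&=h(\sA)+h(\sB),\\
 \partial_\lambda(\sA+\sB)+\partial_\lambda(\sA\wedge\sB)
 &\le\partial_\lambda\sA+\partial_\lambda\sB.
\end{align*}
\end{lemma}

\begin{proof}
The first line is the chain rule. Take a second independent copy
$\tilde A,\tilde B$, put $S=A+B$ and $\tilde S=\tilde A+\tilde B$,
and condition on all side information. Then
\begin{align*}
 \Ent(A+\lambda\tilde A)+\Ent(B+\lambda\tilde B)
 &=\Ent(S+\lambda\tilde S)
   +\Ent(A+\lambda\tilde A\mid S+\lambda\tilde S)\\
 &\ge\Ent(S+\lambda\tilde S)+\Ent(A+\lambda\tilde A\mid S,\tilde S).
\end{align*}
Subtracting the first line of the lemma gives the second.
\end{proof}

\section{Repair Schemes in the Absence of Small Relations}
\label{sec:construction}

This section proves the upper bound. We first turn a pair of subsets
of $F$ into a repair scheme, and then choose the subsets among the
sets $V_t(g)$.

\subsection{A Sufficient Condition}

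\begin{proposition}\label{prop:scheme}
Let $W,W^+\subseteq F$ with $0\in W$, let $q_0\in F^\times$, and put
$\widetilde W=W+W-W-W$. Let $M\ge1$ be an integer. Suppose that
\begin{enumerate}
\item[(i)] $q_0\bigl(\widetilde W+\sum_{x\in I}g_{xy}\widetilde W\bigr)
\subseteq W^+$ for every $y\in Y$;
\item[(ii)] $\rho$ is not in the $F$-span of fewer than $s$ vectors
with entries in $W^+$;
\item[(iii)] $M\log|W^+|\le(1-1/s)L-2$.
\end{enumerate}
Then there is an exact scheme with
$\log|\mathcal Y_x|\le L-M\log|W|$ for every $x\in H$.
If $W$ is a $K$-subspace, the scheme is $K$-linear.
\end{proposition}

\begin{proof}
Choose a uniformly random $F$-linear map $\Gamma:F^M\to G$.
By (i), $|W-W|\le|W^+|$. Hence $\Gamma$ fails to be injective on
$W^M$ with probability at most $|W^+|^M/|G|\le1/4$.

Call an $M\times s$ matrix $v$ over $W^+$, with columns $v_y$,
\emph{bad} if there is $e\in G\setminus\{0\}$ with
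$\Gamma v_y=\rho_ye$ for all $y$.
If $v$ is bad, some row of $\Gamma v$ is a nonzero multiple of $\rho$.
Thus $\rho$ lies in the row space of $v$, and (ii) forces $v$ to have
rank $s$. For a fixed matrix of rank $s$, the tuple $(\Gamma v_y)$ is
uniform on $G^s$. By (iii), a bad matrix therefore exists with
probability at most
\[
 |W^+|^{sM}|G|^{1-s}\le4^{-s}.
\]
Fix a map $\Gamma$ that is injective on $W^M$ and has no bad matrix.

Put $B=\Gamma(W^M)$, and choose a maximal family of disjoint
translates $a+B$. It has at most $|G|/|W|^M$ members.
By maximality, every $f\in G$ lies in $a+B-B$ for one of the chosen
centers $a$. Assign one such center to each $f$, and let each helper
send the center assigned to its symbol.

Suppose that two words give the same messages, and let $(e_x)$ be
their difference. Then $e_x\in\Gamma(\widetilde W^M)$ for all
$x\in H$. By \eqref{eq:normal} and (i),
\[
 \rho_y(q_0e_c)=q_0\Bigl(e_y+\sum_{x\in I}g_{xy}e_x\Bigr)
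 \in\Gamma\bigl((W^+)^M\bigr)\qquad(y\in Y).
\]
Since no matrix is bad, $e_c=0$, and the scheme is exact.
If $W$ is a $K$-subspace, then so is $B$, and each message is the
coset $f_x+B$.
\end{proof}

\subsection{Choosing the Scale}

\begin{corollary}\label{cor:upper}
Put $N=s(k-1)$ and $a=\lceil\log4k\rceil$. For every integer
$t_0\ge a$ with $4(N+1)st_0<\Dh$ and every $\nu\ge1$,
\begin{equation}\label{eq:upper}
 \gamma_\nu\le\frac{2as(N+1)}{t_0}
 +\frac{s\,(2+\log|V_{2t_0}(g)|)}{\nu\log|F|}.
\end{equation}
The same holds for $\gamma_\nu^K$, with $\Dh^K$ and $V^K_{2t_0}(g)$.
\end{corollary}

\begin{proof}
Write $V_t$ for $V_t(g)$ or $V_t^K(g)$, and put
$\varphi(t)=\log|V_t|>0$. The interval $[t_0,2t_0]$ contains
$J=\lfloor t_0/a\rfloor\ge t_0/(2a)$ consecutive steps of length $a$.
By Lemma~\ref{lem:boxes}(a), one of them, say $[t,t+a]$, satisfies
\[
 \frac{\varphi(t)}{\varphi(t+a)}\ge2^{-(N+1)/J}\ge1-\delta,
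 \qquad \delta=\frac{2a(N+1)}{t_0}.
\]
Take $W=V_t$, $W^+=V_{t+a}$, and $q_0=1$.
Each element in condition (i) of Proposition~\ref{prop:scheme} is a
signed sum of $4k\le2^a$ elements of $V_t$, each multiplied by at most
one entry of $g$. Thus (i) holds.
Condition (ii) follows from Lemma~\ref{lem:boxes}(b) and the choice
of $t_0$. Put
\[
 M=\left\lfloor\frac{(1-1/s)L-2}{\varphi(t+a)}\right\rfloor.
\]
If $M\ge1$, each helper sends at most
\[
 L-M\varphi(t)\le L-M\varphi(t+a)+\delta L
 \le\frac Ls+\delta L+2+\varphi(2t_0)
\]
bits. If $M<1$, the last expression exceeds $L$, and the helpers may
send their whole symbols. Now use \eqref{eq:excess}.
\end{proof}

\section{An Entropy Inequality for Polynomial Dilates}
\label{sec:dilates}

This section bounds $\partial_{P(\alpha)}\sX$ in terms of the
quantities $\partial_{\alpha_j}\sX$. Applying the inequalities of
Section~\ref{sec:prelim} term by term would pay for every monomial of
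$P$. We instead pass to a refinement for which all monomials can be
produced together. The form with random multipliers is needed in
Section~\ref{sec:field}.

\subsection{Random Multipliers}

For $\lambda_1,\ldots,\lambda_T\in F^\times$ and
$S\subseteq\{1,\ldots,T\}$, write $\lambda_S=\prod_{i\in S}\lambda_i$.
Put
\[
 \mathcal W(\lambda_1,\ldots,\lambda_T)
 =\Bigl\{\sum_Sb_S\lambda_S:b_S\in\Z,\ \sum_S|b_S|\le2^T\Bigr\}
 \setminus\{0\}.
\]

\begin{theorem}\label{thm:dilates}
Let $\pi$ be a probability distribution on $F^\times$, and write
$\partial\sA=\E_{\lambda\sim\pi}\,\partial_\lambda\sA$.
Let $T\ge1$, and draw $\lambda_1,\ldots,\lambda_T$ independently
from $\pi$. For every source $\sX$,
\begin{equation}\label{eq:dilates}
 \E\max_{w\in\mathcal W(\lambda_1,\ldots,\lambda_T)}\partial_w\sX
 \le30\,T\,\partial\sX.
\end{equation}
If $\sX$ is $K$-linear, the maximum may be taken over all nonzero
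$K$-linear combinations of the $\lambda_S$.
\end{theorem}

\begin{proof}
\emph{Step 1: an extremal refinement.}
Put $\kappa=1/(7T)$ and $\tau(\sA)=\partial\sA-\kappa h(\sA)$.
This functional is bounded below and invariant under dilation.
Fix $\zeta>0$. Choose a refinement $\sU$ of $\sX$ such that
$\tau(\sU)\le\tau(\sX)$ and $\tau(\sU)$ is within $\zeta$ of the
infimum over all refinements of $\sX$. Then
\begin{equation}\label{eq:loss}
 0\le h(\sX)-h(\sU)\le7T(\partial\sX-\partial\sU).
\end{equation}
For any source $\sB$, the source $\sU\wedge\sB$ is a refinement of
$\sX$. Lemma~\ref{lem:fibring} therefore gives
\[
 \tau(\sU+\sB)\le\tau(\sB)+\tau(\sU)-\tau(\sU\wedge\sB)
 \le\tau(\sB)+\zeta.
\]
By dilation invariance, the same holds with $a\sU$ in place of $\sU$.
Put $\zeta'=2^{3T+1}\zeta$. By induction, every sum $\sS$ of at most
$2^{3T+1}$ dilates of $\sU$ has $\tau(\sS)\le\tau(\sU)+\zeta'$.
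Equivalently,
\begin{equation}\label{eq:potential}
 \partial\sS\le\kappa\,u(\sS),\qquad
 u(\sS):=h(\sS)-h(\sU)+\frac{\partial\sU+\zeta'}{\kappa}.
\end{equation}

\smallskip\noindent
\emph{Step 2: growth of iterated sums.}
By \eqref{eq:pm}, $\partial_{\pm1}\sS\le2\partial\sS$.
Hence \eqref{eq:potential} implies
\[
 \E_{\lambda\sim\pi}\,u(\sS+\lambda\sS)\le(1+\kappa)u(\sS),\qquad
 u(\sS\pm\sS)\le(1+2\kappa)u(\sS).
\]
Starting from $\sU$, apply $\sS\mapsto\sS+\lambda\sS$ with
$\lambda=\lambda_1,\ldots,\lambda_T$, then once with $\lambda=-1$, and
then $2T$ times with $\lambda=1$. The resulting source $\sS^*$ has
$4^T$ summands $\pm\lambda_S\sU$ for each sign and each $S$.
Since $(1+\kappa)^T(1+2\kappa)^{2T+1}\le e$, we have
$\E\,u(\sS^*)\le e\,u(\sU)$. Thus
\begin{equation}\label{eq:growth}
 \E\bigl[h(\sS^*)-h(\sU)\bigr]\le7(e-1)T(\partial\sU+\zeta').
\end{equation}

\smallskip\noindent
\emph{Step 3: from independent summands to one dilate.}
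Fix the multipliers and an element $w\in\mathcal W$. Put $M=2^T$, and
write $w=a_1+\cdots+a_m$ with $m\le M$ and each $a_i$ of the form
$\pm\lambda_S$. Let $\sU_j$ be the sum of $j$ copies of $\sU$.
There are enough summands in $\sS^*$ to write
\[
 \sS^*=a_1\sU_M+\cdots+a_m\sU_M+\sR,
\]
where $\sR$ is the sum of the remaining ones.
Let $U,Q_1,\ldots,Q_m,R$ be independent realizations of
$\sU,\sU_M,\ldots,\sU_M,\sR$, and condition on all side information.
We have $wU+\sum_ia_iQ_i=\sum_ia_i(U+Q_i)$, and the variables $U+Q_i$
are independent given $U$. Therefore
\begin{align*}
 h(w\sU+\sS^*)-h(\sS^*)
 &=\MI\Bigl(U;\,wU+\sum_ia_iQ_i+R\Bigr)\\
 &\le\sum_{i=1}^m\MI(U;U+Q_i)
 \le M\bigl(h(\sU_{M+1})-h(\sU_M)\bigr).
\end{align*}
By \eqref{eq:KV}, the increments $h(\sU_{j+1})-h(\sU_j)$ do not
increase with $j$. The last expression is thus at most
$h(\sU_{M+1})-h(\sU)$. This is at most $h(\sS^*)-h(\sU)$, because
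$\sS^*$ contains $4^T\ge M+1$ summands $\sU$.
Using \eqref{eq:mono} once more, we obtain
\begin{equation}\label{eq:one-dilate}
 \partial_w\sU\le h(w\sU+\sS^*)-h(\sU)
 \le2\bigl(h(\sS^*)-h(\sU)\bigr).
\end{equation}

\smallskip\noindent
\emph{Step 4: return to $\sX$.}
The triangle inequality gives
$\partial_w\sX\le\partial_w\sU+2\Delta(\sX,\sU)$.
Since $\sU$ refines $\sX$, we have $h(\sX+\sU)\le h(\sX+\sX)$.
By \eqref{eq:pm} and \eqref{eq:loss},
\[
 2\Delta(\sX,\sU)\le2\partial_1\sX+h(\sX)-h(\sU)
 \le4\partial\sX+7T(\partial\sX-\partial\sU).
\]
Combine this with \eqref{eq:growth} and \eqref{eq:one-dilate}.
Since $0\le\partial\sU\le\partial\sX$, the left side of
\eqref{eq:dilates} is at most
\[
 \bigl(4+14(e-1)T\bigr)\partial\sX+14(e-1)T\zeta'.
\]
Letting $\zeta\to0$ proves \eqref{eq:dilates}.

The class of $K$-linear sources is closed under dilation, sums, and
$\wedge$, the last of which intersects the subspaces. If $\sX$ is
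$K$-linear, we may therefore minimize over $K$-linear refinements in
Step~1. If $\sU$ has subspace $E$, then $\sS^*$ has subspace
$\sum_S\lambda_SE$. This contains $wE$ for every $K$-linear
combination $w$ of the $\lambda_S$. Hence $h(w\sU+\sS^*)=h(\sS^*)$,
which replaces Step~3. The other steps are unchanged.
\end{proof}

\subsection{Fixed Multipliers}

\begin{corollary}\label{cor:dilates}
Let $\alpha\in(F^\times)^N$ and $0\ne w\in V_t(\alpha)$.
For every source $\sX$,
\begin{equation}\label{eq:height}
 \partial_w\sX\le120N^2t\max_j\partial_{\alpha_j}\sX.
\end{equation}
If $\sX$ is $K$-linear, this holds for $0\ne w\in V_t^K(\alpha)$.
\end{corollary}

\begin{proof}
Draw $T=2N^2t$ independent uniform indices from $\{1,\ldots,N\}$ and
use the corresponding multipliers. In an unending sequence of draws,
the expected time to see index $1$ a total of $t$ times, then index
$2$ a further $t$ times, and so on, is $N^2t$.
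By Markov's inequality, with probability at least $1/2$ every index
occurs at least $t$ times among the first $T$ draws.
On this event, every monomial of degree at most $t$ in each variable
is some $\lambda_S$. By \eqref{eq:l1}, $w$ then belongs to the set
over which \eqref{eq:dilates} maximizes.
Thus $\frac12\partial_w\sX\le30T\,\partial\sX$.
\end{proof}

\section{The Gap Forced by a Small Relation}\label{sec:lower}

This section proves the converse and combines it with
Section~\ref{sec:construction}. We first show that the sources left
by the helper messages are nearly aligned. We then show that a
relation prevents too close an alignment.

Fix a scheme, not necessarily exact, and a uniformly random word.
Any $k$ of its entries are independent and uniform on $G$. Put
\[
 m_x=\mu_x(f_x),\qquad R_x=\Ent(m_x),\qquad
 \sX_x=(f_x,m_x),\qquad \eta=\Ent(f_c\mid m_H).
\]
Thus $h(\sX_x)=L-R_x$, and $\eta=0$ for an exact scheme.
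For an $s$-element set $J\subset H$, the target is independent of
$f_{H\setminus J}$. Hence
\begin{equation}\label{eq:cut}
 \Ent(m_J\mid f_{H\setminus J})\ge L-\eta,\qquad
 \sigma(J):=\sum_{x\in J}R_x-L+\eta\ge0.
\end{equation}
For $y\in Y$ and $x\in I\cup\{y\}$, put
$\sigma_{xy}=\sigma((Y\setminus\{y\})\cup\{x\})$.
Let $\sigma_0$ be the maximum of $\sigma(J)$ over the $s$-subsets of
$Y\cup\{z\}$.

\subsection{Alignment of the Helper Sources}

\begin{lemma}\label{lem:alignment}
For $x\in I$ and $y\in Y$,
\begin{gather}
 h(\sX_z+\sX_y)-h(\sX_z)\le\sigma_0,\qquad
 \partial_{-1}\sX_y\le2\sigma_0,\label{eq:align-y}\\
 \partial_{g_{xy}}\sX_z
 \le2\sigma_0+\tfrac12(\sigma_{xy}+\sigma_{xy_0}).\label{eq:align-g}
\end{gather}
\end{lemma}

\begin{proof}
Put $\sS_y=\sX_y+\sum_{x\in I}g_{xy}\sX_x$.
The $k$ entries indexed by $I\cup\{y\}$ are independent, so
\eqref{eq:normal} gives
\[
 h(\sS_y)=\Ent(f_c\mid m_I,m_y)
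 \le\eta+\sum_{y'\in Y\setminus\{y\}}R_{y'}.
\]
Consequently,
\[
 h(\sS_y)-h(\sX_x)\le\sigma_{xy}\qquad(x\in I\cup\{y\}).
\]
By \eqref{eq:mono}, the summands of $\sS_y$ with distinct indices
$x,x'$ have $\Delta$-distance at most
$(\sigma_{xy}+\sigma_{x'y})/2$.
Since $g_{zy}=1$, we obtain the first inequality in
\eqref{eq:align-y} and $\Delta(\sX_z,\sX_y)\le\sigma_0$.
Equation~\eqref{eq:pm} then gives the second inequality, as well as
\eqref{eq:align-g} for $x=z$. For $x\ne z$, use $\sS_y$ and
$\sS_{y_0}$, together with $g_{xy_0}=1$:
\[
 \partial_{g_{xy}}\sX_z
 \le\Delta(\sX_z,g_{xy}\sX_x)+\Delta(\sX_x,\sX_z)
 \le\tfrac12(\sigma_{zy}+\sigma_{xy})
   +\tfrac12(\sigma_{zy_0}+\sigma_{xy_0}).\qedhere
\]
\end{proof}

\subsection{The Cost of a Relation}

\begin{proposition}\label{prop:relation}
Every relation $w$ satisfies
\begin{equation}\label{eq:relation}
 \frac{L-\eta}{s}\le
 \sum_{y:\,w_y\ne0}\partial_{w_y}\sX_z+(3s+2)\sigma_0.
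\end{equation}
\end{proposition}

\begin{proof}
We estimate the entropy of $\sS=\sum_{y:\,w_y\ne0}w_y\sX_y$ from both
sides. By \eqref{eq:mono}, \eqref{eq:KV}, and \eqref{eq:align-y},
\[
 h(\sX_z+w_y\sX_y)
 \le h(\sX_z+w_y\sX_z)+h(\sX_z+\sX_y)-h(\sX_z)
 \le h(\sX_z)+\partial_{w_y}\sX_z+\sigma_0.
\]
Iterating \eqref{eq:KV} therefore gives
\begin{equation}\label{eq:S-upper}
 h(\sS)\le h(\sX_z+\sS)
 \le L-R_z+\sum_{y:\,w_y\ne0}\partial_{w_y}\sX_z+s\sigma_0.
\end{equation}

For the lower estimate, take independent uniform variables
$f_y'\in G$, $y\in Y$, independent of the word.
Put $m_y'=\mu_y(f_y')$ and $t_y=f_y'-f_y$.
The tuple $t_Y$ is independent of the word, and $t_y$ is uniform and
independent of $f_y'$. Hence
\begin{align*}
 \Ent(m_y\mid m_y',t_y)
 &=\bigl(2R_y+h(\sX_y-\sX_y)\bigr)-(R_y+L)\\
 &=\partial_{-1}\sX_y\le2\sigma_0.
\end{align*}
Together with \eqref{eq:cut} for $J=Y$, this yields
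\[
 L-\eta\le\Ent(m_Y\mid f_I,t_Y)
 \le\Ent(m_Y'\mid f_I,t_Y)+2s\sigma_0.
\]
Since $w$ is a relation, the target cancels from
\[
 \Sigma:=\sum_yw_yf_y'
 =\sum_yw_yt_y-\sum_y\sum_{x\in I}w_yg_{xy}f_x.
\]
Thus $\Sigma$ is a function of $(f_I,t_Y)$, and
$\Ent(m_Y'\mid\Sigma)\ge L-\eta-2s\sigma_0$.
On the other hand, $\Ent(m_Y')=\sum_yR_y\le L-\eta+\sigma_0$.
The variable $\Sigma$ is uniform, so
\begin{equation}\label{eq:S-lower}
 h(\sS)=\Ent(\Sigma\mid m_Y')=L-\MI(\Sigma;m_Y')
 \ge L-(2s+1)\sigma_0.
\end{equation}
Finally, \eqref{eq:cut} gives some $y\in Y$ with $R_y\ge(L-\eta)/s$,
and $R_y-R_z=\sigma(Y)-\sigma_{zy}\le\sigma_0$.
Combining these facts with \eqref{eq:S-upper} and \eqref{eq:S-lower}
proves \eqref{eq:relation}.
\end{proof}

\subsection{The Formula for the Gap}

\begin{theorem}\label{thm:mds}
Let $2\le k<d<n$. For every linear $[n,k]$ MDS code over a finite
field $F$, every repair instance, every choice of normal form, and
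every subfield $K\subseteq F$,
\begin{equation}\label{eq:mds}
 \frac1{23d^7\Dh}\le\gamma\le\frac{5d^7}{\Dh},\qquad
 \frac1{23d^7\Dh^K}\le\gamma^K\le\frac{5d^7}{\Dh^K}.
\end{equation}
For a single stripe, with $N=s(k-1)$,
\begin{equation}\label{eq:single}
 \gamma\le\gamma_1\le\frac C{\Dh}+\frac C{(\log|F|)^{1/(N+2)}}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, assume that $\Dh<\infty$, and take a scheme with
excess $\varepsilon$. Put $r_x=R_x-(L-\eta)/s$, so that
$\sigma(J)=\sum_{x\in J}r_x\ge0$.
Since $d-1\ge s$, averaging over $J$ shows that the sum of any $d-1$
of the $r_x$ is nonnegative. Hence
\[
 r_x\le\sum_{x'\in H}r_{x'}\le\frac ds(\varepsilon L+\eta),\qquad
 \sigma:=\max_J\sigma(J)\le d(\varepsilon L+\eta).
\]
By \eqref{eq:align-g}, $\partial_{g_{xy}}\sX_z\le3\sigma$ for all
$x,y$. Choose a relation with entries in $V_{\Dh}(g)$.
Corollary~\ref{cor:dilates} and Proposition~\ref{prop:relation} give
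\[
 \frac{L-\eta}s\le(360sN^2\Dh+3s+2)\sigma\le361sN^2\Dh\,\sigma.
\]
Using $s\le d$ and $N\le d^2/4$, we obtain
\begin{equation}\label{eq:with-error}
 \varepsilon+\frac\eta L\ge\frac{1-\eta/L}{23d^7\Dh}.
\end{equation}
Exact schemes have $\eta=0$, which proves the lower bound on $\gamma$.
For a $K$-linear scheme, the source $\sX_z$ is $K$-linear, so the
same argument applies with $\Dh^K$.

For the upper bound, let $a=\lceil\log4k\rceil\le d$.
If $\Dh=\infty$, let $\nu\to\infty$ and then $t_0\to\infty$ in
\eqref{eq:upper}; this gives $\gamma=0$.
Otherwise, take $t_0=\lfloor\Dh/(8(N+1)s)\rfloor$.
If $t_0\ge a$, letting $\nu\to\infty$ gives
\[
 \gamma\le\frac{32as^2(N+1)^2}{\Dh}\le\frac{5d^7}{\Dh}.
\]
If $t_0<a$, then $\Dh<8(N+1)sa$, and the same bound follows from
\eqref{eq:trivial}. The argument for $\gamma^K$ is identical.

For \eqref{eq:single}, counting polynomials gives
$\log|V_{2t_0}(g)|\le(4t_0)^{N+1}$. Use \eqref{eq:upper} with $\nu=1$
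and
\[
 t_0=\Bigl\lfloor\min\Bigl\{\frac{\Dh}{8(N+1)s},\
 (\log|F|)^{1/(N+2)}\Bigr\}\Bigr\rfloor,
\]
and use \eqref{eq:trivial} if $t_0<a$.
\end{proof}

\begin{theorem}\label{thm:rs}
Let $3\le k<d<n$. For every RS code of dimension $k$ over a finite
field $F$, every repair instance, every choice of three reference
helpers, and every subfield $K\subseteq F$,
\[
 \frac1{CD}\le\gamma\le\frac CD,\qquad
 \frac1{CD^K}\le\gamma^K\le\frac C{D^K}.
\]
In particular, $\gamma=0$ if and only if
$[\F_p(\theta,\xi):\F_p(\theta)]\ge s$.
Along any sequence of instances with $k,d$ fixed and $|F|\to\infty$,
we have $\gamma_1\to0$ if and only if $D\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cross} and Theorem~\ref{thm:mds}.
The union of the sets $V_t(\theta)$ is the field $\F_p(\theta)$, so
$D=\infty$ exactly when $\xi$ has degree at least $s$ over that field.
The last assertion follows from \eqref{eq:single} and the lower bound.
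\end{proof}

\begin{corollary}\label{cor:linear}
Under the hypotheses of Theorem~\ref{thm:mds},
\[
 \gamma\le\gamma^{\F_p}\le115\,d^{14}(\log p)\,\gamma.
\]
\end{corollary}

\begin{proof}
Lift coefficients in $\F_p$ to integers of absolute value at most
$p/2$. This gives
$\Dh\le\max\{\Dh^{\F_p},\log p\}\le\Dh^{\F_p}\log p$.
Now apply \eqref{eq:mds}.
\end{proof}

\begin{remark}
By \eqref{eq:with-error} and Fano's inequality, the lower bounds also
hold in the limit for schemes whose error probability tends to zero
as $\nu\to\infty$.
Some additional term is needed in \eqref{eq:single}: over $\F_{p^m}$,
equality on one stripe requires $s\mid m$ even when $D=\infty$
\cite{Li}.
The spaces $V_t^K(\theta)$ stabilize after at most $[F:K]$ steps, so
$D^K$ can be computed by linear algebra with a number of operations
in $K$ that is polynomial in $d$ and $[F:K]$.
\end{remark}

\section{Random Evaluation Points}\label{sec:random}

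This section evaluates $D$ for a typical RS code. It also removes the
second term of \eqref{eq:single} for such codes, so the conclusions
apply to repair of a single stripe.

\begin{theorem}\label{thm:random}
Let $3\le k<d$ and $F=\F_{p^m}$. Choose the target and the $d$
helpers as a uniformly random tuple of distinct elements of $F$. Put
\[
 D_0=\max\bigl\{m^{1/(d-3)},\ (m\log p)^{1/(d-2)}\bigr\}.
\]
If $|F|\ge C$, then with probability at least $1-|F|^{-1/4}$,
\begin{equation}\label{eq:random}
 \frac1{CD_0}\le\gamma\le\gamma_1\le\frac C{D_0}.
\end{equation}
If $\ell=[F:K]\ge C$, the same statement holds for $\gamma^K$ and
$\gamma_1^K$ with $D_0=\ell^{1/(d-3)}$.
\end{theorem}

\begin{proof}
Put $r=d-3$ and $\Lambda=\log|F|$. The integer polynomials of size at
most $t$ in $r$ variables have exactly $2^{\psi(t)}$ distinct
reductions modulo $p$, where
\[
 \psi(t)=(t+1)^r\log\min\{p,2^{t+1}+1\}.
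\]
The number $D_0$ solves $t^r\min\{t,\log p\}=\Lambda$. It follows that
$D_0\le\Lambda$ and, for integers $t\ge1$,
\begin{equation}\label{eq:psi}
 \begin{gathered}
 \psi(t)\ge\Lambda\min\{1,(t/D_0)^{r+1}\},\qquad
 \psi(t)\le C\Lambda t/D_0\quad(t\le D_0),\\
 \psi(t)\le\psi(t+1)\le(1+1/t)^{r+1}\psi(t).
 \end{gathered}
\end{equation}
We may assume that $D_0$ and $|F|$ are large in terms of $d$.
Given the reference helpers, $(\theta,\xi)$ is a uniform tuple of
distinct elements from a set of size $|F|-3$.
By the Schwartz--Zippel lemma, a nonzero polynomial of total degree
$j$ therefore vanishes at $(\theta,\xi)$ with probability at most
$2j/|F|$.

\smallskip\noindent
\emph{Step 1: a small relation exists.}
Let $t_1$ be least with $\psi(t_1)>\Lambda/2$.
By \eqref{eq:psi}, $D_0/C\le t_1\le\lceil D_0\rceil$ and
$\psi(t_1+1)\le0.6\Lambda$. Except with probability
\[
 2r(t_1+1)|F|^{-0.4}\le|F|^{-1/3},
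\]
no polynomial of size at most $t_1+1$ with nonzero reduction vanishes
at $\theta$. In that case,
\begin{equation}\label{eq:proper}
 \log|V_t(\theta)|=\psi(t)\qquad(t\le t_1).
\end{equation}
In particular, $|V_{t_1}(\theta)|^2>|F|$, so the map
$(b_0,b_1)\mapsto b_0+b_1\xi$ is not injective on $V_{t_1}(\theta)^2$.
Taking a difference gives $D\le t_1+1\le CD_0$.

\smallskip\noindent
\emph{Step 2: no much smaller relation exists.}
Let $t_2$ be greatest with $s\psi(t_2)\le\Lambda/2$.
Then $D_0/C\le t_2<t_1$. A solution of \eqref{eq:D} of size at most
$t_2$ is one of at most $|F|^{1/2}$ nonzero polynomials over $\F_p$,
each of total degree at most $rt_2+s$, and it vanishes at
$(\theta,\xi)$. Hence $D>t_2$ except with probability $|F|^{-1/3}$.
Outside the two exceptional events, Theorem~\ref{thm:rs} gives
$\gamma\ge1/(CD_0)$.

\smallskip\noindent
\emph{Step 3: one stripe.}
Take $\nu=1$, and let $q_0$ be the product of the denominators of the
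$g_{xy}$ in \eqref{eq:rs-normal}. Both $q_0$ and the products
$q_0g_{xy}$ are fixed integer polynomials in $\theta$.
There is thus an integer $a$, depending only on $d$, such that
\[
 W=V_t(\theta),\qquad W^+=V_{t+a}(\theta)
\]
satisfy condition (i) of Proposition~\ref{prop:scheme} for all $t$.
By Lemmas~\ref{lem:boxes}(b) and~\ref{lem:cross} and the bound
$D>t_2$, there is an integer $t_3$ with $D_0/C\le t_3\le t_2$ such
that condition (ii) holds whenever $t+a\le t_3$.

Put $M=\lceil\Lambda/\psi(t_3)\rceil$; by \eqref{eq:psi}, $M\le C$.
Let $t$ be greatest with
\[
 M\psi(t+a)\le(1-1/s)\Lambda-2.
\]
Then $t+a<t_3$ and $t\ge D_0/C$, and condition (iii) holds.
Maximality of $t$ and the last line of \eqref{eq:psi} give
\[
 M\psi(t)\ge(1-C/t)\,M\psi(t+a+1)
 \ge(1-1/s)\Lambda-2-C\Lambda/D_0.
\]
By \eqref{eq:proper} and Proposition~\ref{prop:scheme}, each helper
sends at most $\Lambda/s+2+C\Lambda/D_0$ bits.
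Since $D_0\le\Lambda$, this proves $\gamma_1\le C/D_0$.

For $K$-linear repair, count polynomials over $K$ instead, so that
$\psi(t)=(t+1)^r\log|K|$. With $D_0=\ell^{1/r}$, the inequalities
\eqref{eq:psi} and $D_0\le\Lambda$ still hold.
The three steps then apply with $V_t^K$ and $D^K$.
\end{proof}

\begin{corollary}\label{cor:long}
Let $3\le k<d<n$ and $|F|\ge\max\{C,n^{8(d+1)}\}$.
With probability at least $1-|F|^{-1/8}$, an RS code with a uniformly
random $n$-element evaluation set satisfies \eqref{eq:random} for
every target and every set of $d$ helpers.
\end{corollary}

\begin{proof}
There are at most $n^{d+1}\le|F|^{1/8}$ repair instances.
Apply a union bound.
\end{proof}

For fixed $k,d$ and $\varepsilon>0$, extension degree $O(\log n)$ over
$\F_2$ therefore permits repair within a factor $1+\varepsilon$ from
every helper set. For comparison, linear repair at equality requires
$\log\ell=\Theta(\log n\log\log n)$ when $k\ge3$ and $d$ are fixed
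\cite{FQXF}.

\section{Field Size for Near-Optimal Repair}\label{sec:field}

The dependence on $d$ in Theorem~\ref{thm:mds} can be avoided when
all coordinates must be repaired. This section samples the
multipliers from the coordinates themselves and applies
Theorem~\ref{thm:dilates} directly.

\begin{theorem}\label{thm:field}
Let $k\ge2$, $s=n-k\ge2$, and $d=n-1$. If a linear $[n,k]$ MDS code
over a finite field $F$ has $\gamma\le\varepsilon$ at every
coordinate, then
\begin{equation}\label{eq:field}
 \log\log|F|\ge\frac1{1200s^3(\varepsilon+1/k)}-\frac12.
\end{equation}
\end{theorem}

\begin{proof}
Put $\varepsilon_0=\varepsilon+1/k$ and
$T=\lfloor1/(600s^3\varepsilon_0)\rfloor$. The claim is immediate if
$T=0$, so assume that $T\ge1$. For each coordinate, fix an exact
scheme with excess at most $\varepsilon_0$. By repeating schemes, we
may use the same number of stripes for all coordinates.
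For each target, a uniformly random $s$-subset $J$ of its helpers
satisfies
\begin{equation}\label{eq:average}
 \E\,\sigma(J)\le\varepsilon_0L.
\end{equation}

Choose uniformly an $s$-set $Y$ of coordinates, an element $y_0\in Y$,
and a coordinate $z\notin Y$. Let $E$ be the set of the remaining
$k-1$ coordinates. After rescaling, the checks of the code are
\[
 f_y+\sum_{x\in E\cup\{z\}}g_{xy}f_x=0\quad(y\in Y),
 \qquad g_{zy}=g_{xy_0}=1.
\]
For a target $c\in E$, this is a normal form with $\rho_y=-g_{cy}$.
Draw independent uniform pairs
$(c_t,y_t)\in E\times(Y\setminus\{y_0\})$ for $1\le t\le T+1$, and put
\[
 \lambda_t=g_{c_ty_t},\qquad W_0=\{0,1\},\qquad
 W_t=W_{t-1}+\lambda_tW_{t-1}.
\]
Call a step $t\ge2$ \emph{good} if $|W_t|=|W_{t-1}|^2$.
If it is not good, then $w+w'\lambda_t=0$ for nonzero
$w,w'\in W_{t-1}-W_{t-1}$. Both elements belong to
$\mathcal W(\lambda_1,\ldots,\lambda_{t-1})$, and they form a relation
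for the target $c_t$, supported on $\{y_0,y_t\}$.

Apply Proposition~\ref{prop:relation} to the scheme for $c_t$.
Given $Y,y_0,z,c_t$, the earlier multipliers are independent with a
common distribution $\pi$. Theorem~\ref{thm:dilates} therefore gives
\begin{equation}\label{eq:bad}
 \frac Ls\Pr[t\text{ is not good}]
 \le60T\,\E\,\partial\sX_z+(3s+2)\,\E\,\sigma_0.
\end{equation}
Given $c_t$, the triple $(Y,y_0,z)$ is uniform among those avoiding
$c_t$. By \eqref{eq:average}, $\E\,\sigma_0\le(s+1)\varepsilon_0L$.
To estimate $\partial\sX_z$, draw a further pair $(x,y)$.
With probability $1/(k-1)\le2\varepsilon_0$ we have $x=c_t$, and we
use $\partial_{g_{xy}}\sX_z\le L$. Otherwise, the sets defining
$\sigma_{xy}$ and $\sigma_{xy_0}$ are each uniform $s$-subsets of the
helpers. By \eqref{eq:align-g} and \eqref{eq:average},
\[
 \E\,\partial\sX_z\le(2s+5)\varepsilon_0L.
\]
Substitution in \eqref{eq:bad} yields
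\[
 \Pr[t\text{ is not good}]
 \le(270s^2T+6s^3)\varepsilon_0\le\frac12.
\]
Some outcome thus has at least $T/2$ good steps among
$2,\ldots,T+1$. The sets $W_t$ increase, and each good step doubles
$\log|W_t|$. Hence $\log|F|\ge2^{T/2}$, which implies
\eqref{eq:field}.
\end{proof}

The RS codes of Ye and Barg~\cite{YB} have gap at most $2/(n-1)$ over
$\F_{2^\ell}$ with $\ell=s^n$. For fixed $s$, that gap, and large $n$,
\eqref{eq:field} is therefore tight up to a constant factor.
Neither nonlinear repair nor a prime symbol field removes the
exponential growth of the symbol size.

\section{Conclusion}\label{sec:conclusion}

For a fixed number of helpers, the gap of an RS code is governed by
the size of the smallest equation of degree less than $s$ that the
target satisfies over the helper cross ratios. Degrees alone give the
order of the gap for linear repair. Degrees and coefficient lengths
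together give it for arbitrary repair. The cross-ratio condition
of~\cite{Li,FQXF} is the case in which no such equation exists.

We have not determined the constants in \eqref{eq:intro-main}, and it
would be useful to know whether \eqref{eq:intro-random} has a sharp
leading coefficient. For one stripe and an arbitrary evaluation set,
the correct replacement for the second term in \eqref{eq:single} is
open. Our converse assumes one round of communication.
It also uses commutativity of $F$ in Step~1 of
Theorem~\ref{thm:dilates}, so it does not extend as it stands to
general MDS array codes.

\begin{thebibliography}{99}

\bibitem{DGW}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright,
and K.~Ramchandran,
``Network coding for distributed storage systems,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{GW}
V.~Guruswami and M.~Wootters,
``Repairing Reed--Solomon codes,''
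\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, pp.~5684--5698, 2017.

\bibitem{TYB}
I.~Tamo, M.~Ye, and A.~Barg,
``The repair problem for Reed--Solomon codes: Optimal repair of single
and multiple erasures with almost optimal node size,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, pp.~2673--2695, 2019.

\bibitem{YB}
M.~Ye and A.~Barg,
``Explicit constructions of MDS array codes and RS codes with optimal
repair bandwidth,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2016,
pp.~1202--1206.

\bibitem{LWJ}
W.~Li, Z.~Wang, and H.~Jafarkhani,
``On the sub-packetization size and the repair bandwidth of
Reed--Solomon codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5484--5502, 2019.

\bibitem{GJ}
V.~Guruswami and H.~Jiang,
``Near-optimal repair of Reed--Solomon codes with low
sub-packetization,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019,
pp.~1077--1081.

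\bibitem{CV}
A.~Chowdhury and A.~Vardy,
``Improved schemes for asymptotically optimal repair of MDS codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, pp.~5051--5068, 2021.

\bibitem{CT}
R.~Con and I.~Tamo,
``Nonlinear repair of Reed--Solomon codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, no.~8, pp.~5165--5177, 2022.

\bibitem{Li}
Y.~Li,
``Minimum extension degrees for Reed--Solomon codes: Exact values and
a quadratic transition,'' arXiv:2610.34377, 2026.

\bibitem{FQXF}
W.~Fang, J.~Qiu, S.-T.~Xia, and F.-W.~Fu,
``The minimum subpacketization of Reed--Solomon codes with linear
repair achieving the cut-set bound,'' arXiv:2610.37522, 2026.

\bibitem{Sun}
H.~Sun,
``Capacity meets the four subspace problem: Distributed linear
computation and the cross-ratio,'' arXiv:2610.42023, 2026.

\bibitem{CJ}
V.~R. Cadambe and S.~A. Jafar,
``Interference alignment and degrees of freedom of the $K$-user
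interference channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3425--3441, 2008.

\bibitem{CJMRS}
V.~R. Cadambe, S.~A. Jafar, H.~Maleki, K.~Ramchandran, and C.~Suh,
``Asymptotic interference alignment for optimal repair of MDS codes in
distributed storage,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2974--2987, 2013.

\bibitem{MGMK}
A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani,
``Real interference alignment: Exploiting the potential of single
antenna systems,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4799--4810, 2014.

\bibitem{LO}
C.~T. Li and A.~\"Ozg\"ur,
``Channel diversity needed for vector space interference alignment,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016, arXiv:1402.5326.

\bibitem{TaoSD}
T.~Tao,
``Sum-difference exponents for boundedly many slopes, and rational
complexity,'' arXiv preprint, 2025.

\bibitem{Bukh}
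B.~Bukh,
``Sums of dilates,''
\emph{Combin. Probab. Comput.}, vol.~17, no.~5, pp.~627--639, 2008.

\bibitem{Petridis}
G.~Petridis,
``New proofs of Pl\"unnecke-type estimates for product sets in
groups,''
\emph{Combinatorica}, vol.~32, no.~6, pp.~721--733, 2012.

\bibitem{GGMT}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao,
``On a conjecture of Marton,''
\emph{Ann. of Math.}, vol.~201, no.~2, pp.~515--549, 2025.

\bibitem{KV}
V.~A. Kaimanovich and A.~M. Vershik,
``Random walks on discrete groups: Boundary and entropy,''
\emph{Ann. Probab.}, vol.~11, no.~3, pp.~457--490, 1983.

\bibitem{TaoEntropy}
T.~Tao,
``Sumset and inverse sumset theory for Shannon entropy,''
\emph{Combin. Probab. Comput.}, vol.~19, no.~4, pp.~603--639, 2010.

\end{thebibliography}
\end{document}
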